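# Polynomial-Time Blind Separation of Conditionally Gaussian Sources with Adversarial Amplitudes

Claude

*Autonomous unpublished manuscript*

**Blind source separation is often applied to signals whose amplitudes change quickly and over many orders of magnitude. Nonholonomic learning was designed for such signals, but its guarantee is local. This article proves a global guarantee for a new algorithm. The $n$ sources are independent gaussian innovations multiplied by positive amplitudes, observed without noise through an unknown nonsingular matrix. The amplitudes may change at every sample, depend on one another, and be chosen by an adversary who sees the past. With high probability, the algorithm makes the mutual information of the outputs at most $\varepsilon$ at all but a fraction $\varepsilon$ of the times. If the variances lie in $[1/K,K]$, it needs $\mathrm{poly}(n/\varepsilon)\log\log K$ samples and $\mathrm{poly}(n/\varepsilon,\log K)$ operations of real arithmetic. If the amplitudes are independent of the innovations, the sample size does not depend on them at all. No identifiability condition is needed, and the individual sources are recovered when no two amplitude sequences are nearly proportional. For fixed $n$ and $\varepsilon$, an on-line version learns in $\log K$ steps up to powers of $\log\log K$, and order $\log K$ steps are necessary.**

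## 1 Introduction

Blind source separation recovers unknown signals from their linear mixtures. In speech and biomedical recordings, the signals start, stop, and mask one another. Amari, Chen, and Cichocki (2000) asked for an equivariant algorithm that keeps working under such rapid or intermittent changes. They removed the scaling directions from natural gradient learning, gave local stability conditions, and showed by simulation that the resulting nonholonomic rule tolerates pauses and redundant outputs.

Their work leaves a basic question open. Can an efficient algorithm separate the sources *however* their amplitudes behave? There are three obstacles. An amplitude may last for only one sample, so that no local covariance can be estimated. Two sources may differ only while a third is $10^{100}$ times louder, so that pooled statistics hardly distinguish them. Finally, the natural loss function is not convex.

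We answer the question affirmatively for noiseless square mixtures of conditionally gaussian sources, with variances in $[1/K,K]$. The first two results and the last hold with high probability.

- From $\mathrm{poly}(n/\varepsilon)\log\log K$ samples, a deterministic polynomial-time algorithm finds one matrix whose outputs have mutual information at most $\varepsilon$ at all but a fraction $\varepsilon$ of the times (theorem 1). The factor $\log\log K$ disappears when the amplitudes are independent of the innovations. Every output is judged relative to its own power at that instant, however weak it is.
- The outputs can be produced on line with the same accuracy, against an adversary who sees the current separating matrix. For fixed $n$ and $\varepsilon$, a horizon of order $\log K(\log\log K)^{O(1)}$ suffices (theorem 2).
- Every on-line algorithm needs a horizon of order $\log K$ (theorem 3).
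- For deterministic amplitudes, exact silence and an unknown number of sources can be handled down to any prescribed power floor. This requires at least as many sensors as sources, each active for a given fraction of the time (theorem 4).

The method uses two things that nonholonomic learning was designed to neutralize: redundant outputs and changes of scale. We keep more outputs than sources and let them split. Rescaling a source in opposite directions in two copies of the outputs lowers the loss unless separation has nearly been achieved. The algorithm does not know these directions, but a second-order test in the natural Riemannian metric detects the descent.

## 2 Formulation and Review of Existing Algorithms

Let $n\ge2$. We observe

$$x(t)=As(t),\qquad s(t)=\Lambda_t^{1/2}z(t),\qquad t=1,\dots,T, \tag{2.1}$$

where $A$ is an unknown nonsingular $n\times n$ matrix. The innovation $z(t)\sim N(0,I)$ is independent of the past $\mathcal F_{t-1}$. The matrix $\Lambda_t=\mathrm{diag}(\lambda_1(t),\dots,\lambda_n(t))$ is $\mathcal F_{t-1}$-measurable and is arbitrary except that

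$$K^{-1}\le\lambda_j(t)\le K,\qquad K\ge16. \tag{2.2}$$

The amplitudes are *oblivious* if they are independent of all the innovations. We then condition on them, and $K$ may be their realized range. This case includes all gaussian scale mixtures, such as Laplace, Student, and symmetric stable sources, with any dependence among the scales.

Throughout, $\|\cdot\|$ is the Frobenius norm, $0<\varepsilon,\delta\le1/2$, and $C,c$ are positive absolute constants that may change from line to line.

Let $y=Wx$, and let $g^T$ be a row of $WA$. Define

$$u_t(g)=\frac{\Lambda_t^{1/2}g}{|\Lambda_t^{1/2}g|},\qquad \sigma_j(g,t)=u_t(g)_j^2. \tag{2.3}$$

Thus $\sigma_j$ is the share of source $j$ in the power of that output. Let $U_t(W)$ be the matrix with rows $u_t(g)^T$. The outputs, normalized to unit variance, are $U_t(W)z(t)$. For fixed $W$, their mutual information given the past is

$$I_t(W)=-\log|\det U_t(W)|, \tag{2.4}$$

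with $I_t=\infty$ for singular $W$. The singular values $\mu_i$ of $U_t(W)$ satisfy $\sum\mu_i^2=n$, so $I_t=\sum_i\{(\mu_i^2-1)/2-\log\mu_i\}$. Hence, for any orthogonal $U$,

$$\|U_t(W)-U\|\le\varepsilon\quad\Longrightarrow\quad I_t(W)\le2\varepsilon^2. \tag{2.5}$$

Up to a term free of $W$, $I_t(W)$ is the conditional expectation of $\sum_i\log|y_i|-\log|\det W|$. This is the loss of Amari et al. (2000) with activation function $\varphi(y)=1/y$. It is constant on their equivalence classes of rescaled separating matrices, so its natural gradient automatically satisfies their nonholonomic constraint.

Earlier guarantees fall into three groups.

The first group uses local covariances. Criterion 2.4 goes back to Matsuoka, Ohya, and Kawamoto (1995) and Pham and Cardoso (2001). Choi, Cichocki, and Amari (2002) proved local stability of its natural gradient. Bi et al. (2026) obtained sharp finite-sample rates when the data come in labeled environments of constant variance. Their constants depend on the range of the variances, and their upper bounds require a gap between the variance profiles.

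The second group allows dependent variances and uses moments or estimating functions (Hyvärinen & Hurri, 2004; Kawanabe & Müller, 2005; Mesters & Zwiernik, 2024; Ribot, Seigal, & Zwiernik, 2025). These works give identifiability results and estimators under moment and nondegeneracy conditions.

The third group gives polynomial-time algorithms for independent, nongaussian sources sampled from a fixed distribution (Frieze, Jerrum, & Kannan, 1996), including sources with heavy tails (Anderson, Goyal, Nandi, & Rademacher, 2015).

None of these results gives a guarantee that is uniform over the amplitude sequences in equation 2.1.

## 3 Derivation of the Learning Algorithm

Fix nonnegative weights $w_t$ with sum 1, and write $\hat Ef=\sum_tw_tf(x(t))$. Until section 6, one may take $w_t=1/T$. With a large absolute constant $C_1$, put

$$\theta=(\varepsilon/n)^{C_1},\qquad \eta=c\theta^3/n^2,\qquad \alpha=1+n\theta,\qquad d=n(n+1)/2. \tag{3.1}$$

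The state consists of at most $d$ nonsingular $n\times n$ matrices $V_a$, called *units*. Let $M_a=V_a^TV_a$ and $S=\sum_aM_a$. The loss is

$$L=\sum_a\nu(M_a)-\log\det S,\qquad \nu(M)=\exp\{\alpha\hat E\log x^TMx-\theta\log\det M\}. \tag{3.2}$$

The function $\nu$ is homogeneous of degree one. The term $\log x^TMx$ comes from the scatter estimator of Tyler (1987), and $-\log\det S$ from optimal design (Kiefer & Wolfowitz, 1960).

For a unit $V$ and a symmetric matrix $X$, let $\hat y=Vx/|Vx|$ and

$$\hat P=\alpha\hat E\hat y\hat y^T-\theta I,\qquad \hat H[X]=(\mathrm{tr}\,\hat PX)^2-\alpha\hat E(\hat y^TX\hat y)^2+\theta\,\mathrm{tr}X^2. \tag{3.3}$$

Then $\mathrm{tr}\,\hat P=1$. Since $|\hat y|=1$, Taylor's formula gives, for $\|X\|\le1/2$,

$$\nu\big(V^T(I+X)V\big)=\nu(V^TV)\big\{1+\mathrm{tr}\,\hat PX+\tfrac12\hat H[X]+O(\|X\|^3)\big\}, \tag{3.4}$$

with an absolute constant in the remainder. Put

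$$\nu_a=\nu(M_a),\quad R_a=V_aS^{-1}V_a^T,\quad \ell_a=\mathrm{tr}R_a,\quad m_a=\nu_a+\ell_a,\quad \Gamma_a=\nu_a\hat P_a-R_a.$$

We have $0\prec R_a\preceq I$ and $\sum_a\ell_a=n$. A unit is *active* if $m_a\ge\eta$.

Start with one unit, the multiple of $[x(1)\cdots x(n)]^{-1}$ for which $\nu=n$. Repeat the following steps, with a small absolute step constant $c$.

1. **Natural gradient step.** If an active unit has $\|\Gamma_a\|>\eta m_a$, replace it by $(I+X)^{1/2}V_a$, where $X=-c\eta\Gamma_a/\|\Gamma_a\|$.
2. **Splitting step.** Otherwise, if an active unit has $\hat H_a[X]<-\eta$ for some $\|X\|=1$, replace it by the two units $\{(I\pm c\eta X)/2\}^{1/2}V_a$. If there are now $d+1$ units, take a nontrivial relation $\sum b_aM_a=0$, with its sign chosen so that $\sum b_a\nu_a\le0$. Multiply each $M_a$ by $1+b_a/\max_k(-b_k)$, and delete those that vanish.
3. **Stopping.** If neither step applies, delete the inactive units and recompute $S$, $R_a$, and $\ell_a$. Go to the readout.

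**Readout.** Multiply each $V_a$ on the left by an orthogonal matrix so that $R_a$ is diagonal, with its largest entry first. Let $g_a^T$ be the first row of $V_a$. Select $n$ of the $g_a$ so that all the others are combinations of them with coefficients in $[-2,2]$. For a spanning family this takes polynomial time (Awerbuch & Kleinberg, 2004).

Join two selected vectors when their cosine in the inner product $g^TS^{-1}h$ has modulus at least $\theta^{1/16}$. Orthonormalize each connected component in this inner product. The resulting $n$ vectors are the rows of $W$.

Splitting along negative curvature was used to grow neural networks by Wu, Wang, and Liu (2019). Haeffele and Vidal (2015) used redundant homogeneous units to certify global optimality. The reduction in step 2 is Carathéodory's.

The algorithm is equivariant up to a common scalar. Indeed, replacing $(x,V_a)$ by $(s,V_aA)$ preserves $\hat y$ and $R_a$ and multiplies $\nu$ by a constant, which a common rescaling of the units absorbs. We therefore take $A=I$ in sections 4 and 5. Running times count exact arithmetic operations, logarithms, exponentials, and symmetric eigendecompositions.

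## 4 Termination and Sampling Error

We assume, with $C$ large enough, that

$$\max_tw_t\le1/T_0,\qquad T_0=T_0(\varepsilon,\delta)=\big\lceil(n/\varepsilon)^C\log(\delta^{-1}\log K)\big\rceil. \tag{4.1}$$

For oblivious amplitudes, we may instead assume that

$$w_t=1/T,\qquad T\ge(n/\varepsilon)^C\log(1/\delta). \tag{4.2}$$

**Lemma 1.** *With probability at least $1-\delta/2$, the algorithm stops within $Cn^3\eta^{-4}\log(nKT/\delta)$ iterations.*

**Proof.** In step 1, the term $-\log\det S$ changes by

$$-\log\det(I+R_a^{1/2}XR_a^{1/2})\le-\mathrm{tr}R_aX+\ell_a\|X\|^2.$$

By equation 3.4, $L$ changes by at most $\mathrm{tr}\,\Gamma_aX+Cm_a\|X\|^2\le-c\eta^3/2$.

In step 2, $|\nu_a-\ell_a|=|\mathrm{tr}\,\Gamma_a|\le\sqrt n\,\eta m_a$, so $\nu_a\ge\eta/3$. Splitting preserves $S$ and, by equation 3.4, lowers $L$ by at least $c^2\eta^4/12$. The reduction preserves $S$ and does not raise $L$. It remains to bound the range of $L$.

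Consider the at most $nT^n$ tuples $t_1<\dots<t_k$ with $k\le n$. Given the past, $s(t_k)$ has variance at least $1/K$ in a direction orthogonal to $s(t_1),\dots,s(t_{k-1})$. Its distance from their span is therefore below $K^{-1/2}\delta/(4nT^n)$ with probability at most $\delta/(4nT^n)$. Also, $\max_t|s(t)|^2\le4nKT/\delta$ except with probability $\delta/4$.

A determinant is a product of such distances. Hence, with probability $1-\delta/2$ and with $B=Cn^2\log(nKT/\delta)$, any $n$ of the vectors $s(t)/|s(t)|$ form a matrix with least singular value at least $e^{-B}$. Moreover, all ratios $|s(t)|/|s(t')|$ are at most $e^B$.

We may compute $\nu$ from these unit vectors, since that only multiplies it by a constant. Let $M$ have extreme eigenvalues $\mu_1\ge\mu_n$. All but $n-1$ of the unit vectors have squared projection at least $e^{-3B}$ on its leading eigenvector. The exceptions have total weight $w\le\theta/\alpha$. Therefore

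$$\log\nu(M)\ge\alpha\Big(\log\mu_1-3B-w\log\frac{\mu_1}{\mu_n}\Big)-n\theta\log\mu_1+\theta\log\frac{\mu_1}{\mu_n}\ge\log\mu_1-6B.$$

If $\mu$ is the largest eigenvalue of $S$, it follows that $L\ge e^{-6B}\mu-n\log\mu\ge-7nB$.

For the initial unit, $\mu_1/\mu_n\le e^{5B}$ and $n=\nu\le\mu_n(\mu_1/\mu_n)^\alpha$. Thus $\mu_n\ge e^{-10B}$, and initially $L\le n+10nB$. ∎

Let $\langle\cdot\rangle$ denote expectation under the mixture $\sum_tw_tN(0,\Lambda_t)$. Define $\bar\nu$, $P$, and $H$ by using $\langle\cdot\rangle$ in place of $\hat E$. Equation 3.4 holds for these quantities too.

**Lemma 2.** *With probability at least $1-\delta/2$, for all nonsingular $V$ and all symmetric $X$,*

$$\|\hat P-P\|\le\eta,\qquad |\hat H[X]-H[X]|\le\eta\|X\|^2.$$

**Proof.** It suffices to show that $|\hat Ef-\langle f\rangle|\le\kappa=c\eta/n^2$ for all $V$ and all monomials $f$ of degree 2 or 4 in $\hat y$. These monomials are bounded by 1 and are 4-Lipschitz in $\hat y$.

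Let $\rho=c\kappa^2/n^3$. Scale $V$ so that its largest entry has modulus 1. Form $V'$ by setting to zero the entries of modulus below $\rho/K$ and rounding the others to the nearest number $\pm(1+\rho)^{-k}$. There are at most $\{C\rho^{-1}\log(K/\rho)\}^{n^2}$ possible $V'$, and

$$|V_{ij}-V'_{ij}|\le\rho|V'_{ij}|+\rho/K.$$

Put $v_t=\|V'\Lambda_t^{1/2}\|\ge K^{-1/2}$. Then $\|(V-V')\Lambda_t^{1/2}\|\le2n\rho v_t$. The normalized outputs of $V$ and $V'$ at time $t$ thus differ by at most

$$D_t(V')=\min\{2,\ 4n\rho v_t|z(t)|/|V's(t)|\}.$$

Some coordinate of $V's(t)$ has conditional variance at least $v_t^2/n$. Hence $|V's(t)|\le\sqrt\rho\,v_t$ has conditional probability at most $\sqrt{n\rho}$, and

$$E[D_t(V')\mid\mathcal F_{t-1}]\le6n^{3/2}\sqrt\rho.$$

For each $V'$, apply Azuma's inequality to the weighted sums of $D_t(V')$ and of the monomials. Since $\sum w_t^2\le1/T_0$, a union bound proves the claim under condition 4.1.

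Under condition 4.2, the samples are independent. Each $f$ is a ratio of polynomials of degree at most 4 in the $n^2$ entries of $V$, so its class has pseudo-dimension $O(n^2)$ (Goldberg & Jerrum, 1995). The Vapnik–Chervonenkis inequality for bounded functions (Pollard, 1984), whose symmetrization proof needs only independence, bounds all deviations by $C\{(n^2\log T+\log(n/\delta))/T\}^{1/2}$. This is at most $\kappa$. ∎

## 5 Stability Analysis

We now show that every state at which the algorithm can stop yields separation.

**Theorem 1.** *Assume equations 2.1 and 2.2 and condition 4.1. For oblivious amplitudes, condition 4.2 may replace 4.1. With probability at least $1-\delta$, the algorithm stops within $T(n/\varepsilon)^C\log(KT/\delta)$ operations, and there is an orthogonal matrix $U$ such that*

$$\|U_t(W)-U\|\le\varepsilon,\qquad\text{and hence}\qquad I_t(W)\le2\varepsilon^2, \tag{5.1}$$

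*outside a set of times of total weight at most $\varepsilon$.*

**Proof.** We work on the events of lemmas 1 and 2. An iteration costs $Tn^C$ operations, which gives the running time. The rest of the proof is deterministic. Write $p\lesssim q$ for $p\le Cn^Cq$, with $C$ independent of $C_1$.

When the algorithm stops, an active unit has $\|\Gamma_a\|\le\eta m_a$ and $|\nu_a-\ell_a|\le\sqrt n\,\eta m_a$. Hence $\|\hat P_a-R_a/\ell_a\|\le C\sqrt n\,\eta$. Deleting the inactive units replaces $S$ by a matrix between $(1-d\eta)S$ and $S$, which changes $R_a/\ell_a$ by at most $Cd\eta$. By lemma 2 and the choice of $\eta$, the remaining units satisfy

$$\|P_a-R_a/\ell_a\|\le\theta^3,\qquad H_a[X]\ge-\theta^3\|X\|^2. \tag{5.2}$$

*Step 1: The scaling directions have bounded length.* Let $E_j$ be the projection on coordinate $j$. For a unit $V$, put $\Pi=VE_jV^{-1}$, so that $\|\Pi\|\ge1$. By equation 5.2, $\langle\hat y\hat y^T\rangle\succeq\theta I/4$, and so

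$$\langle|\Pi\hat y|^2\rangle\ge\theta\|\Pi\|^2/4.$$

Let $v$ be column $j$ of $V$. For $s\sim N(0,\Lambda_t)$,

$$|\Pi\hat y|=\frac{|v||s_j|}{|Vs|}\le\frac{|v|^2|s_j|}{|v^TVs|}=\frac{|s_j|}{|s_j+\xi|},$$

where $\xi$ is a centered gaussian variable independent of $s_j$. Regressing $s_j$ on $s_j+\xi$ bounds this ratio by $1+|Z|$, with $Z$ standard Cauchy. Also $|\Pi\hat y|\le\|\Pi\|$. Thus

$$\langle|\Pi\hat y|^2\rangle\le E\min\{\|\Pi\|^2,(1+|Z|)^2\}\le C\|\Pi\|.$$

Combining the two bounds gives

$$\|\Pi\|\le C/\theta. \tag{5.3}$$

*Step 2: The shares are nearly constant.* Take independent $g\sim N(0,M)$ and $s\sim N(0,\Lambda)$. Computing $E\log(g^Ts)^2$ by conditioning on either vector gives

$$E\log s^TMs=E\log g^T\Lambda g. \tag{5.4}$$

Let $\mathbb E_a$ and $\mathrm{Var}_a$ refer to a time $t$ drawn with weights $w_t$ and an independent $g\sim N(0,M_a)$. Put

$$M_a(r)=(I+rE_j)^{1/2}M_a(I+rE_j)^{1/2}.$$

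By equation 5.4,

$$\frac{\bar\nu(M_a(r))}{\bar\nu(M_a)}=\exp\{\alpha\,\mathbb E_a\log(1+r\sigma_j)-\theta\log(1+r)\}.$$

On the other hand, $M_a(r)=V_a^T\{I+rX_1+\frac12r^2X_2+O(r^3)\}V_a$, where

$$X_1=\tfrac12(\Pi+\Pi^T),\qquad X_2=\tfrac12(\Pi^T\Pi-X_1).$$

Comparing derivatives at $r=0$ with equation 3.4 gives

$$\mathrm{tr}P_aX_1=\alpha\,\mathbb E_a\sigma_j-\theta,$$

$$H_a[X_1]+\mathrm{tr}P_aX_2=(\alpha\,\mathbb E_a\sigma_j-\theta)^2-\alpha\,\mathbb E_a\sigma_j^2+\theta\le-\mathrm{Var}_a\sigma_j+Cn\theta.$$

By equations 5.2 and 5.3, $H_a[X_1]\ge-C\theta$, and replacing $P_a$ by $R_a/\ell_a$ changes either trace by at most $C\theta$. Direct calculation shows that

$$\mathrm{tr}R_aX_1=(S^{-1}M_a)_{jj},\qquad \mathrm{tr}R_a\Pi^T\Pi=(S^{-1})_{jj}(M_a)_{jj}.$$

The first derivative therefore yields

$$\big|\mathbb E_a\sigma_j-(S^{-1}M_a)_{jj}/\ell_a\big|\lesssim\theta. \tag{5.5}$$

Multiply the inequality for the second derivative by $\ell_a$ and sum over the units. We obtain

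$$\tfrac12\{(S^{-1})_{jj}S_{jj}-1\}+\sum_a\ell_a\mathrm{Var}_a\sigma_j\lesssim\theta. \tag{5.6}$$

The first term is nonnegative by the Cauchy–Schwarz inequality. Hence both terms are small.

Rescale the sources by constant factors so that $S_{jj}=1$ for all $j$. This does not change the outputs or their vectors $u_t$, and $K$ will not be used again. By equation 5.6, the eigenvalues of $S$ satisfy $\sum(\mu_i-1)^2/\mu_i=\mathrm{tr}S^{-1}-n\lesssim\theta$. Thus

$$\|S-I\|\lesssim\theta^{1/2}. \tag{5.7}$$

*Step 3: Each unit is represented by its first row.* Sum the second inequality of equation 5.2 over an orthonormal basis of symmetric matrices. This gives $\|P_a\|^2-\alpha+d\theta\ge-d\theta^3$.

After the rotation in the readout, $R_a/\ell_a$ is diagonal with trace 1. Its first entry is at least $\|R_a/\ell_a\|^2\ge1-Cn^2\theta$. Consequently,

$$\mathrm{tr}\,S^{-1}(M_a-g_ag_a^T)\lesssim\theta\ell_a,\qquad \langle1-\hat y_1^2\rangle\lesssim\theta. \tag{5.8}$$

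Put $\bar g_a=g_a/|g_a|$. Since $M_a\succeq g_ag_a^T$, equations 5.5, 5.7, and 5.8 give

$$|g_a|^2\le2\ell_a,\qquad \Big\|\sum_ag_ag_a^T-I\Big\|\lesssim\theta^{1/2},\qquad |\mathbb E_a\sigma_j-\bar g_{aj}^2|\lesssim\theta^{1/2}. \tag{5.9}$$

We next transfer equation 5.6 from a random $g$ to $g_a$. Fix $t$, let $f_k$ be the columns of $\Lambda_t^{1/2}V_a^T$, and put

$$\omega_t=\sum_{k\ge2}|f_k|^2\Big/\sum_k|f_k|^2.$$

For $y=V_as$ with $s\sim N(0,\Lambda_t)$, let $Q=|y|^2-y_1^2$. Gaussian moments satisfy $E[Q|y|^2]\le3\,EQ\,E|y|^2$. The Cauchy–Schwarz inequality then gives $\omega_t=EQ/E|y|^2\le3E[Q/|y|^2]$. By equation 5.8, $\sum_tw_t\omega_t\lesssim\theta$.

Write $g=V_a^T\zeta$ with $\zeta\sim N(0,I)$. On the event $\zeta_1\ge1$,

$$|u_t(g)-u_t(g_a)|\le2\min\Big\{1,\ \Big|\sum_{k\ge2}\zeta_kf_k\Big|\Big/|f_1|\Big\}.$$

The right side has conditional mean square at most $8\omega_t$. The event has probability above $0.15$, so the triangle inequality gives

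$$\sum_tw_t|\sigma(g_a,t)-\mathbb E_a\sigma|^2\lesssim\theta+\sum_j\mathrm{Var}_a\sigma_j.$$

The vectors $u_t(g_a)$ and $\bar g_a$ have the same signs, so $|u_t(g_a)-\bar g_a|^2\le\sum_j|\sigma_j(g_a,t)-\bar g_{aj}^2|$. With equations 5.6 and 5.9, this proves

$$\sum_a|g_a|^2\sum_tw_t|u_t(g_a)-\bar g_a|^4\lesssim\theta. \tag{5.10}$$

*Step 4: The readout separates.* Number the selected vectors $g_1,\dots,g_n$. For every unit vector $h$,

$$\tfrac12\le\sum_a(g_a^Th)^2\le4dn\sum_{i\le n}(g_i^Th)^2.$$

Their matrix thus has least singular value at least $(8dn)^{-1/2}$. In particular, $(8dn)^{-1/2}\le|g_i|\le2$. By equation 5.10 and Markov's inequality, outside a set of weight $\lesssim\theta^{1/2}$,

$$|u_t(g_i)-\bar g_i|\le\theta^{1/8},\qquad i=1,\dots,n.$$

Fix such a time, and put $\beta_i=|\Lambda_t^{1/2}\bar g_i|$. Evaluating $\bar g_k^T\Lambda_t^{1/2}\bar g_i$ in two ways gives

$$\beta_i\{\bar g_i^T\bar g_k+O(\theta^{1/8})\}=\beta_k\{\bar g_i^T\bar g_k+O(\theta^{1/8})\}.$$

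By equation 5.7, joined vectors have $|\bar g_i^T\bar g_k|\ge\theta^{1/16}/2$. Hence $\beta_i/\beta_k=1+O(n\theta^{1/16})$ throughout a connected component. A unit vector $h$ in the span of a component has coefficients of modulus $\lesssim1$ in the $\bar g_i$. It follows that $|u_t(h)-h|\lesssim\theta^{1/16}$.

Vectors in different components have $|\bar g_i^T\bar g_k|\le2\theta^{1/16}$. So if $\bar W$ is $W$ with its rows normalized to unit length,

$$\|\bar W\bar W^T-I\|\lesssim\theta^{1/16},\qquad \|U_t(W)-\bar W\|\lesssim\theta^{1/16}.$$

Take $U$ to be the orthogonal polar factor of $\bar W$, and take $C_1$ large enough. ∎

Sources with proportional amplitudes can be rotated without changing the law of the data. The next result shows that this is the only ambiguity left.

**Corollary.** *Let $w_t=1/T$ and $\varepsilon<\gamma\le1$. Suppose that for all $j\ne k$ and all real $b$, at least $\gamma T$ times satisfy $|\log(\lambda_j(t)/\lambda_k(t))-b|>\gamma$. Then the matrix $U$ of theorem 1 is within $Cn\varepsilon/\gamma$ of a signed permutation matrix. Hence, at all but $\varepsilon T$ times, each output carries its own fixed source, with interference share at most $(Cn\varepsilon/\gamma)^2$.*

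**Proof.** Suppose that entries $j$ and $k$ of a row of $U$ both exceed $C\varepsilon/\gamma$ in modulus. Whenever equation 5.1 holds, the ratio $\sigma_j/\sigma_k$ of that output is within a factor $e^\gamma$ of a constant. This ratio is a fixed multiple of $\lambda_j(t)/\lambda_k(t)$, which contradicts the assumption. Each row therefore has at most one such entry, and orthogonality gives the claim. ∎

**Remark 1.** For a separating unit, the rescalings in step 2 of the proof stay within its equivalence class. They are the motions that nonholonomic learning discards. Equation 5.6 says that their curvature, summed over all units, measures the failure of separation. Equation 5.3 makes this curvature detectable at a precision independent of $K$.

**Remark 2.** Suppose that the $\Lambda_t$ are oblivious and independent, with common law $\mu$, and that condition 4.2 holds. The last paragraph of the proof of lemma 2 then also applies with $\langle\cdot\rangle$ taken under $\int N(0,\Lambda)\,d\mu$. The proof of theorem 1 works for any mixture. Thus equation 5.1 holds for all $\Lambda$ outside a set of $\mu$-measure $\varepsilon$.

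## 6 On-Line Learning and Silent Sources

**6.1 On-Line Learning.** Now $W_t$ must be computed from $x(1),\dots,x(t-1)$. The adversary may inspect $W_t$ before choosing $\Lambda_t$.

**Theorem 2.** *Assume equations 2.1 and 2.2. There is an on-line algorithm that, given $T\ge3$, $K$, $\varepsilon$, and $\delta$, satisfies with probability at least $1-\delta$*

$$\#\{t\le T:I_t(W_t)>\varepsilon\}\le\varepsilon T+\Big(\frac{n\log T}{\varepsilon}\Big)^C\log K\,\log\frac{\log K}{\delta}. \tag{6.1}$$

*On this event, each $W_t$ takes at most $T(n\varepsilon^{-1}\log T)^C\log(K/\delta)$ operations.*

**Proof.** Put

$$J=\lceil\log_2T\rceil+1,\qquad \varepsilon_1=\frac{c\varepsilon}{n^3J^2},\qquad T_1=T_0(\varepsilon_1,\delta/T).$$

For $t\le T_1$, use any matrix. For $t>T_1$ and $0\le l<J$, let window $l$ consist of the positive times in $[t-2^lT_1,t-1]$. Take as weights the average of the uniform distributions on the $J$ windows, and compute $W_t$ by theorem 1 with accuracy $\varepsilon_1$.

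With probability $1-\delta$, all these runs succeed. In each run, window $l$ contains at most $J\varepsilon_12^lT_1$ exceptional times.

For an ordered pair $j\ne k$, put $b_t=\lfloor\varepsilon_1^{-1}\log(\lambda_j(t)/\lambda_k(t))\rfloor$. This takes at most $5\varepsilon_1^{-1}\log K$ values. Call $t\in(T_1,T]$ *novel* for the pair if, for every $l$, window $l$ contains at most $J\varepsilon_12^lT_1$ times $t'$ with $b_{t'}\ge b_t$.

Suppose that $t>T_1$ is novel for no pair. Let $g^T$ be row $i$ of $W_tA$, let $U$ be the orthogonal matrix of this run, and put $\pi_j=U_{ij}^2$. For each pair there is a nonexceptional $t'$ with $b_{t'}\ge b_t$, so

$$\sigma_j(g,t)\sigma_k(g,t')\le e^{\varepsilon_1}\sigma_k(g,t)\sigma_j(g,t').$$

It follows that $\sigma_j(g,t)\pi_k-\sigma_k(g,t)\pi_j\le C\varepsilon_1$. Summing over $k$ gives $\sigma_j(g,t)-\pi_j\le Cn\varepsilon_1$. Both vectors sum to 1, so $\sum_j|\sigma_j(g,t)-\pi_j|\le Cn^2\varepsilon_1$.

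The signs of $u_t(g)$ do not depend on time. Comparison with any nonexceptional time therefore gives $\|U_t(W_t)-U\|^2\le Cn^3\varepsilon_1$. By equation 2.5, $I_t(W_t)\le\varepsilon$.

We count the novel times of one pair by a dyadic argument like that used in monotonicity testing (Ergün et al., 2000). Divide time into blocks of length $T_1$, and group the blocks into dyadic intervals. Suppose that the right half of an interval of length $2^lT_1$, $1\le l<J$, contains a novel time. Choose such a time $t$ with least $b_t$, and mark all $t'$ in the left half with $b_{t'}\ge b_t$.

The left half lies in window $l$ of $t$, so at most $J\varepsilon_12^lT_1$ times are marked. The intervals used at each level have total length at most $2T$. Hence at most $2J^2\varepsilon_1T$ times are marked in all.

If $t'<t$ are unmarked novel times in different blocks, the smallest dyadic interval containing both shows that $b_{t'}<b_t$. The unmarked novel times thus occupy at most $5\varepsilon_1^{-1}\log K$ blocks. The number of failures is at most

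$$T_1+n^2\big(2J^2\varepsilon_1T+5T_1\varepsilon_1^{-1}\log K\big),$$

which proves equation 6.1. ∎

**Theorem 3.** *Let $R=24n^{3/2}$. For every on-line algorithm, possibly randomized, there are a mixing matrix and deterministic amplitudes satisfying equation 2.2 such that*

$$E\,\#\{t\le T:I_t(W_t)>1\}\ge\tfrac12\min\Big\{T,\Big\lfloor\frac{\log K}{2\log R}\Big\rfloor\Big\}.$$

**Proof.** Let $x_2=as_1+s_2$ with $a\sim N(0,1)$, and let $x_j=s_j$ for $j\ne2$. Take $\lambda_1(t)=\min(R^{2t},K)$ and all other variances equal to 1. Consider a time with $R^{2t}\le K$.

Given the past observations, $a$ is gaussian with precision $p=1+\sum_{t'<t}s_1(t')^2$, and $Ep\le2R^{2t-2}$. For a row $h$ of $W_t$ with $h_2\ne0$, the corresponding row $u$ of $U_t(W_t)$ has $|u_1/u_2|=R^t|a+h_1/h_2|$. This is at most $10\sqrt n$ with probability at most

$$20\sqrt n\,R^{-t}E\sqrt{p/2\pi}\le12\sqrt n/R=1/(2n).$$

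With probability at least $1/2$, therefore, either $W_t$ is singular or the second column of $U_t(W_t)$ has norm at most $1/10$. The squared norms of the other columns sum to at most $n$. Hadamard's inequality then gives $|\det U_t(W_t)|\le\sqrt e/10<1/e$. Sum over $t$, and fix a value of $a$ that attains at least the average. ∎

**6.2 Silent Sources.** We finally return to the situation simulated by Amari et al. (2000), in which sources vanish exactly and their number is unknown.

**Theorem 4.** *Let $A$ have full column rank $n$, with $n$ unknown. Let the variances be deterministic, with $\lambda_j(t)\in\{0\}\cup[1/K,K]$, and let each be nonzero at $\gamma T$ or more times. Suppose that $T\ge(n/(\varepsilon\gamma\delta))^C$. Given $\varepsilon,\gamma,\delta$ and any $\tau\in(0,1)$, a randomized algorithm achieves the following with probability at least $1-\delta$. It runs in time polynomial in $T$, the number of sensors, and $\log(K/\tau)$. For some constant diagonal matrix $\Delta$ with*

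$$0<\Delta_{jj}\le\tau\max_t\lambda_j(t),$$

*equation 5.1 holds at all but $\varepsilon T$ times, with $\Lambda_t+\Delta$ in place of $\Lambda_t$.*

**Proof.** Choose distinct times $t_1,\dots,t_n$ with source $j$ active at $t_j$. The determinant of $[s(t_1)\cdots s(t_n)]$ is a nonzero polynomial in the innovations. Hence the data span the range of $A$ almost surely, which determines $n$ and reduces the problem to the square case.

Let $T'$ be the sample size in condition 4.2 for failure probability $\delta/3$, and put $q=\lceil\gamma^{-1}\log(3nT'/\delta)\rceil$. Form $T'$ samples

$$x(t_0)+\sqrt{\tau/q}\,\{x(t_1)+\dots+x(t_q)\},$$

drawing all indices afresh, independently and uniformly. Some index is repeated with probability at most $T'^2(q+1)^2/T\le\delta/3$. Some matrix $\Delta=(\tau/q)\sum_{l\ge1}\Lambda_{t_l}$ is singular with probability at most $nT'(1-\gamma)^q\le\delta/3$.

The new samples are therefore within total variation $2\delta/3$ of independent samples whose variances have the law of $\Lambda_{t_0}+\Delta$, conditioned on $\Delta\succ0$. These variances lie in $[\tau/(qK),2K]$. Apply remark 2. Since $t_0$ is uniform and independent of $\Delta$, some value of $\Delta$ has at most $\varepsilon T$ exceptional times. ∎

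## 7 Conclusion

For noiseless, conditionally gaussian sources, arbitrary amplitude changes do not prevent efficient blind separation. Redundant outputs, natural gradient steps, and splitting give a global guarantee for every nonsingular mixing matrix. The dynamic range $K$ does not affect the batch sample size for oblivious amplitudes, and it costs at most a factor $\log\log K$ against an adaptive adversary. On line, for fixed dimension and accuracy, the learning time is $\log K$ up to powers of $\log\log K$.

The exponents of $n/\varepsilon$ are large and have not been optimized, and no simulations are reported. The on-line algorithm stores its past observations. Sensor noise, subgaussian innovations, and a version with bounded memory remain open.
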